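\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{Complete Energy Expansion of the two-dimensional Dyson Gas in a Logarithmic Window around $\Gamma=2$, and Exact Energy for all Even Values of $\Gamma$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The excess energy of the two-dimensional one-component plasma with $N$ particles is studied on the hard disk and on the soft disk (Dyson gas). We prove that it has an asymptotic expansion to all orders in the powers $N,\sqrt N,1,N^{-1/2},\dots$, free of logarithms, uniformly for real couplings with $|\Gamma-2|\le(\log N)^{-A}$, where $A$ is an absolute constant. At $\Gamma=2$ the heat capacity and all higher derivatives of the energy have expansions of the same form. In this range of couplings the result proves the first three terms of the ansatz of Salazar and T\'ellez and gives its correct continuation. The perimeter coefficient of the hard disk at $\Gamma=2$ is found in terms of explicit integrals. Finally, their exact finite-$N$ formulas for the energy and the pair correlation function, which require $\Gamma/2$ to be odd, are extended to every even $\Gamma$ on both disks. The limit $N\to\infty$ at a fixed $\Gamma\ne2$ is not treated.
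\\\\Key words: Coulomb gas, finite-size corrections, sum rules, hard wall, Ginibre ensemble
\end{abstract}

\section{Introduction}

The two-dimensional one-component plasma consists of $N$ equal point charges which repel through the logarithmic potential and move in a uniform background of the opposite sign. We take unit charges and background density $1/\pi$, so that the background fills the disk of radius $R=\sqrt N$. The particle-particle, particle-background and background-background energies add up to
\begin{equation}
H=\frac{N^2}{4}\log N-\frac38N^2+\frac12\sum_{j=1}^N|z_j|^2-\sum_{i<j}\log|z_i-z_j| .
\end{equation}
On the \emph{hard disk} the particles are confined to $|z|\le R$. On the \emph{soft disk} the same $H$ is used in the whole plane. With $dA=d^2z/\pi$, the partition function and the excess energy at coupling $\Gamma$ are
\[
Z_N(\Gamma)=\frac1{N!}\int e^{-\Gamma H}\prod_jdA(z_j),\qquad U_N(\Gamma)=-\partial_\Gamma\log Z_N(\Gamma).
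\]

The model is solvable at $\Gamma=2$. There Jancovici \cite{J} computed the bulk heat capacity and the bulk energy, which is $-\gamma/4$ per particle, with $\gamma$ Euler's constant. Jancovici, Manificat and Pisani \cite{JMP} found the term $\frac1{12}\log N$ in $-\log Z_N(2)$. They predicted that its coefficient does not depend on $\Gamma$, and this was tested numerically in \cite{TF}. The free energy at $\Gamma=2$ is now known to all orders for general soft potentials with a regular connected droplet \cite{BHWY}, and through the constant term for radial hard walls (see \cite{SF} and its references). These results do not give the energy, which is a derivative in $\Gamma$. For the soft disk, Shakirov \cite{Sh} obtained it exactly, and his solution gives
\begin{equation}\label{shak}
U_N(2)=-\frac\gamma4N+\frac{2}{3\sqrt\pi}\sqrt N-\frac5{48}-\frac1{60\sqrt{\pi N}}+\cdots .
\end{equation}
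He left the higher derivatives open. The soft edge was studied further, to first order in $\Gamma-2$, in \cite{CFTW}. For arbitrary $\Gamma$, the rigorous expansions of the free energy in \cite{LS,BBNY} identify the terms down to order $N$.

Our starting point is the work of Salazar and T\'ellez \cite{ST}. For odd $\Gamma/2$ they wrote the energy of the soft disk, and the pair correlation function of both disks, as finite averages over partitions. They also found an exact sum for the energy of the hard disk at $\Gamma=2$. They fitted both energies at $\Gamma=2$ to the ansatz
\begin{equation}\label{ansatz}
U_N(\Gamma)=K^1_\Gamma N+K^2_\Gamma\sqrt N+K^3_\Gamma+K^4_\Gamma/N+O(N^{-2}).
\end{equation}
By (\ref{shak}), this ansatz must be supplemented with negative half-integer powers. We prove the corrected ansatz to all orders, on both disks, in a slowly shrinking window on both sides of the solvable coupling. We also remove the parity restriction from the exact formulas.

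The results are stated in section \ref{summary}. Section \ref{partition} sets up the perturbation series around $\Gamma=2$. Its terms are split into a bulk and an edge contribution, which are expanded in sections \ref{bulk} and \ref{edge} and assembled in section \ref{two}. Section \ref{near} passes from the series to couplings $\Gamma\neq2$. Section \ref{even} treats even values of $\Gamma$ and can be read independently.

\section{Summary of Results}\label{summary}

The main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $A$ with the following property. For the hard disk and for the soft disk there are smooth functions $K_0,K_1,\dots$, independent of $N$, such that for every $M\ge1$, as $N\to\infty$,
\begin{equation}\label{mainEq}
\boxed{\;U_N(\Gamma)=\sum_{j=0}^{M-1}K_j(\Gamma)\,N^{1-j/2}+O\big(N^{1-M/2}\big)\;}
\end{equation}
uniformly for real $\Gamma$ with $|\Gamma-2|\le(\log N)^{-A}$. The function $K_0$ is the same for both disks.
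\end{theorem}

For a given $\Gamma$ close to $2$, the expansion thus holds up to $N=\exp(|\Gamma-2|^{-1/A})$, with constants independent of $\Gamma$. Integrating (\ref{mainEq}) shows that $\log Z_N(\Gamma)-\log Z_N(2)$ has an expansion of the same form. So the term $\frac1{12}\log N$ of \cite{JMP} receives no correction at any order in $\Gamma-2$.

The Taylor coefficients of the $K_j$ at $\Gamma=2$ come from the cumulants of the energy,
\[
\kappa_n(N)=(-1)^{n-1}\partial_\Gamma^{\,n-1}U_N(2).
\]
Here $4\kappa_2$ is the excess heat capacity.

\begin{theorem}\label{cum}
For each of the two disks there are numbers $\kappa_{n,j}$ with $|\kappa_{n,j}|\le C_jn^{Cn}$ such that, for all $M\geq1$ and $1\le n\le\log N$,
\[
\Big|\kappa_n(N)-\sum_{j=0}^{M-1}\kappa_{n,j}N^{1-j/2}\Big|\le C_M(\log N)^{Cn}N^{1-M/2}.
\]
The constant $C$ is absolute, and $\kappa_{n,0}$ is the same for both disks.
\end{theorem}

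In particular $K_0(2)=-\gamma/4$ on both disks, by (\ref{shak}). The next coefficient of the hard disk was estimated in \cite{ST} by a fit. Let $\cN$ be the standard normal distribution function.

\begin{proposition}\label{perim}
On the hard disk,
\begin{align*}
K_1(2)={}&\frac1{2\sqrt\pi}+\frac14\int_0^\infty\Big(x-\int_0^\infty\Big[1-\frac{\cN(k-x)}{\cN(k)}\Big]dk\Big)^2dx\\
&-\iint_{0<k<k'}\Big[\int_0^\infty\frac{\cN(k-x)\,\cN'(x-k')}{\cN(k)\,\cN(k')}\,dx-\cN\Big(\frac{k-k'}{\sqrt2}\Big)\Big]\frac{dk\,dk'}{k'-k}.
\end{align*}
\end{proposition}

Now let $\Gamma$ be any positive even integer. Write $\prod_{i<j}(z_i-z_j)^{\Gamma/2}=\sum_{\alpha\in\mathbb Z^N}c_\alpha z^\alpha$. Let $I_l=\int t^le^{-\Gamma t/2}dt$, the integral being over $(0,N)$ for the hard disk and over $(0,\infty)$ for the soft disk. As in \cite{ST}, $\langle\cdot\rangle_N$ is the average over partitions $\mu_1\ge\dots\ge\mu_N\geq0$ with $c_\mu\ne0$. Its weights are $c_\mu^2\prod_iI_{\mu_i}/\prod_lm_l!$, where $m_l$ is the number of parts equal to $l$. With $e_i$ the unit vectors, put
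\[
r^{ij}_\mu(q)=c_{\mu-qe_i+qe_j}/c_\mu .
\]
Given $\mu$, let $T_1,\dots,T_N$ be independent, $T_i$ having density $t^{\mu_i}e^{-\Gamma t/2}/I_{\mu_i}$ on the same interval.

\begin{theorem}\label{exact}
For $\Gamma=2,4,6,8,\dots$ and $N\geq2$, on both disks, the two-body density with respect to $dA$ and the excess energy are
\begin{equation}\label{rho2}
\rho^{(2)}(z,w)=e^{-\frac\Gamma2(|z|^2+|w|^2)}\Big\langle\sum_{i\ne j}\frac{|z|^{2\mu_i}|w|^{2\mu_j}}{I_{\mu_i}I_{\mu_j}}\sum_{q=-\mu_j}^{\mu_i}r_\mu^{ij}(q)\Big(\frac wz\Big)^q\Big\rangle_N,
\end{equation}
\begin{equation}\label{Ueven}
\boxed{\begin{aligned}
U_N(\Gamma)=\frac{N^2}4\log N-\frac38N^2+\Big\langle&\frac12\sum_i\E T_i-\frac12\sum_{i<j}\E\log\max(T_i,T_j)\\
&+\sum_{i\ne j}\Prob(T_i<T_j)\sum_{q=1}^{\mu_i}\frac{r^{ij}_\mu(q)}q\Big\rangle_N .
\end{aligned}}
\end{equation}
\end{theorem}

The difficulty in Theorem \ref{cum} is that the interaction has long range, and so do the correlations along the boundary. In the bulk we use the classical screening sum rules \cite{Ma}. At the edge we use a sum rule for functions holomorphic outside a circle, which lets us replace the logarithm by an interaction of short range along the boundary. Theorem \ref{main} then follows from a zero-free disk in the complex $\Gamma$ plane for a regularized partition function.

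\section{Partition function}\label{partition}

\subsection{Conventions}

Until the end of section \ref{near}, $N$ is large and
\[
h=1/R,\qquad 1\le n\le\log N,\qquad\log^2N\le\lambda\le2\log^2N,\qquad\Lambda=10\lambda^2 .
\]
The cutoff $\lambda$ is otherwise arbitrary. The constants $C,c>0$ are absolute, $C_M$ depends only on $M$, and all may change from line to line. A quantity is \emph{negligible} if it is $O(e^{-c\lambda^2})$. It stays negligible after multiplication by $N^{Cn}\le e^{C\lambda}$. We fix a smooth even function $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

Let $V(z)=0$ for $|z|\le R$, and otherwise
\[
V(z)=\tfrac12(|z|^2-N)-N\log(|z|/R)\ge\tfrac12(|z|-R)^2 .
\]
The next lemma is standard; compare \cite{Am}.

\begin{lemma}\label{poly}
Let $S$ be a polynomial of degree at most $N$, $f=|S|e^{-|z|^2/2}$ and $f_*=\max_{|z|\le R}f$. Then $f\le f_*e^{-V}$ on $\C$, and $\int_{|z|\le R}f^\Gamma dA\ge cf_*^\Gamma$ for $1\le\Gamma\le3$.
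\end{lemma}

\begin{proof}
The first bound is the maximum principle for $S/z^N$ on $|z|\ge R$. Let $f(z_0)=f_*$ with $|z_0|\le R$. The entire function $S(z_0+\zeta)e^{-\bar z_0\zeta-|z_0|^2/2}$ has modulus $f(z_0+\zeta)e^{|\zeta|^2/2}\le f_*e^{|\zeta|^2/2}$. Cauchy's estimate gives $f\ge f_*/2$ for $|z-z_0|\le c$.
\end{proof}

For $1\le\Gamma\le3$, the conditional density of one particle given the others is therefore at most $Ce^{-V}$, in any centred container of radius at least $R$. At $\Gamma=2$ this gives $\|H\|_{L^m}\le CmN^3$. The cumulant $\kappa_n$ is a sum of at most $n^{2n}$ signed products of moments, each of total order $n$. By the Cauchy--Schwarz inequality it changes negligibly in two situations: if we condition on an event whose complement has negligible probability, or if we replace $H$ by a variable bounded by $CN^3$ at negligible $L^2$ distance from $H$.

Hence, up to negligible changes of $\log Z_N(\Gamma)$ and $\kappa_n$, we may confine the particles to
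\[
\Omega=\{|z|\le Re^{hy_*}\},\qquad y_*=0\ \text{(hard disk)},\qquad y_*=\lambda\ \text{(soft disk)}.
\]
Integrals over particle positions are now taken over $\Omega$, and $\E$ refers to $\Gamma=2$.

\subsection{The kernel at $\Gamma=2$}

The process $X=\sum_j\delta_{z_j}$ is determinantal, with kernel
\[
P(a,b)=\sum_{l=0}^{N-1}\psi_l(a)\overline{\psi_l(b)},\qquad\psi_l(z)=\frac{z^le^{-|z|^2/2}}{\sqrt{l!\,\mathsf n_l}},\qquad\mathsf n_l=\frac1{l!}\int_\Omega|z|^{2l}e^{-|z|^2}dA .
\]
It is the orthogonal projection onto the span $\cP$ of the $\psi_l$. The $\mathsf n_l$ decrease with $l$ and lie in $[\frac12,1]$, because a Poisson variable of mean $N$ has median $N$. Let $P_\infty(a,b)=e^{a\bar b-|a|^2/2-|b|^2/2}$, whose modulus is $e^{-|a-b|^2/2}$. We have
\begin{align}
&|\psi_l(z)|^2\le2e^{-(|z|-\sqrt l)^2},\label{K1}\\
&P(a,b)-P_\infty(a,b)\ \text{ is negligible if }|a|\le R-\lambda,\label{K2}\\
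&|P(a,b)|\le\frac{Ce^{-(|a|-|b|)^2/4}}{1+|a-b|},\qquad\int|P(a,b)|\,dA(b)\le C\log N.\label{K3}
\end{align}
The bound (\ref{K1}) follows from $l!\ge(l/e)^l$. It shows that $1-\mathsf n_l$ is negligible for $\sqrt l\le R-\lambda/2$, and that the other terms of both series in (\ref{K2}) have a negligible sum. For (\ref{K3}), put $a\bar b=xe^{i\theta}$. Then
\[
P(a,b)=e^{-(|a|-|b|)^2/2}\sum_{l<N}\frac{e^{-x}x^l}{l!\,\mathsf n_l}e^{il\theta}.
\]
The sum has modulus at most $2$. The Poisson weights are unimodal with maximum at most $C/\sqrt x$, so summation by parts also bounds it by $C/(\sqrt x\,|1-e^{i\theta}|)$. Since $|a-b|^2=(|a|-|b|)^2+x|1-e^{i\theta}|^2$, we get (\ref{K3}).

Screening is measured by
\[
D_f(a,b)=f(a)P(a,b)-\int P(a,z)f(z)P(z,b)\,dA(z),
\]
which vanishes when $f$ is constant.

\begin{lemma}\label{screen}
Let $a,b\in\Omega$ and $\int|f|\,dA\le N^C$. Then $D_f(a,b)$ is negligible in each of the following cases:

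(i) $|a|\le R-\lambda$, and $f$ is holomorphic and bounded by $N^C$ on $\{|z-a|<\lambda\}$;

(ii) $|a|\ge R/2$, and $f$ is holomorphic and bounded by $N^C$ on $\{z\in\C:|z|>|a|-\lambda\}$.
\end{lemma}

\begin{proof}
The function $F(z)=f(z)P(z,b)e^{|z|^2/2}$ is holomorphic where $f$ is.

(i) By (\ref{K2}) we may replace $P(a,z)$ by $P_\infty(a,z)$ and integrate over $|z-a|<\lambda$ only. With $z=a+\zeta$, the mean value property gives for the integral
\[
e^{-|a|^2/2}\int_{|\zeta|<\lambda}F(a+\zeta)e^{-\bar a\zeta-|\zeta|^2}dA(\zeta)=(1-e^{-\lambda^2})f(a)P(a,b).
\]

(ii) By (\ref{K3}) we may integrate over $|z|>|a|-\lambda$ only. There $F=\sum_{l<N}F_lz^l$, with negative $l$ allowed, because $f$ is bounded at infinity. By orthogonality on circles, $D_f(a,b)$ becomes
\[
e^{-|a|^2/2}\sum_{l<N}F_la^l\delta_l .
\]
Here $\delta_l=1$ for $l<0$, and for $l\geq0$ it is the mass of $|\psi_l|^2dA$ in $|z|\le|a|-\lambda$. Cauchy's estimate reads $|F_l|\le N^Ce^{r^2/2}r^{-l}$ for every $r>|a|-\lambda$. Put $r_1=|a|-\lambda/2$. For $l\ge r_1^2$ take $r=|a|$; these terms are negligible because $\delta_l$ is, by (\ref{K1}). For $l<r_1^2$ take $r=r_1$. The term is then at most $N^Ce^{-\lambda^2/8}(r_1/|a|)^{r_1^2-l}$, and the geometric sum is negligible.
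\end{proof}

\subsection{Graph expansion and sum rules}

Put $g(z,w)=-\log|z-w|$ for $z\ne w$, and $g(z,z)=0$. Let $\rho=P(z,z)\,dA$ on $\Omega$, and $\xi=X-\rho$. Then
\begin{equation}\label{split}
H=U_{\rm mf}+\xi(\Phi)+\frac12\iint g\,d\xi\,d\xi,\qquad\Phi(z)=\frac{|z|^2}2+\int\big(g(z,w)-g(0,w)\big)\rho(dw),
\end{equation}
where, with $\rho_b=1_{|z|\le R}\,dA$,
\begin{equation}\label{mf}
U_{\rm mf}=\frac12\iint g\,d(\rho-\rho_b)\,d(\rho-\rho_b)+\int V\,d\rho .
\end{equation}
The function $\Phi$ is radial, vanishes at $0$, and satisfies $\Delta\Phi=2-2P(z,z)$ in $\Omega$. By (\ref{K2}), $\Phi$ and $\nabla\Phi$ are negligible for $|z|\le R-\lambda$. It follows that $|\Phi|\le C\lambda^2$ on $\Omega$.

The joint cumulant of $X(f_1),\dots,X(f_k)$ is the integral of $f_1\otimes\dots\otimes f_k$ against a real measure $W_k$ on $\Omega^k$. We call its $k$ variables \emph{labels}. By the cumulant formula for determinantal processes \cite{So}, $W_k$ is the sum of the measures
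\begin{equation}\label{Wk}
(-1)^{p-1}P(a_1,a_2)P(a_2,a_3)\cdots P(a_p,a_1)\prod_idA(a_i)
\end{equation}
over all ways of dividing the labels into $p\ge1$ groups and arranging the groups in a cycle. All labels of the $i$th group are placed at the \emph{point} $a_i$.

We now insert (\ref{split}) in $\kappa_n$. Each of the $n$ copies of $H$ supplies either a \emph{leg}, which is one label carrying $\Phi$, or a \emph{line}, which is two labels carrying $g$ and a factor $\frac12$. By the Leonov--Shiryaev formula \cite{LSh}, the cumulant is the sum over those partitions of the labels into \emph{vertices} for which the lines connect all vertices. A vertex with $k$ labels is integrated against $W_k$. Every vertex has $k\ge2$, since $\E\xi=0$.

Thus $\kappa_n$, minus $U_{\rm mf}$ if $n=1$, is a sum of at most $(2n)^{Cn}$ connected graph integrals. Each has at most $n$ vertices and $2n$ labels. By H\"older's inequality the integral of the absolute value of each is at most $N^{Cn}$.

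In each graph choose a spanning tree. As root take a leaf of the tree, or the only vertex. The root has a label $x_0$ that belongs to no tree line, and we call it the \emph{anchor} of the root. The anchor $x_v$ of any other vertex $v$ is its end of the tree line that leads to its parent. Every line has an end that is not an anchor. We call that end $z$ and the other end $w$. On a tree line, $z$ belongs to the parent and $w$ is the anchor of the child.

Suppose the integrand depends on a label $z$ of $v$ only through a factor $f(z)$, which may depend on the other labels too. In (\ref{Wk}), $z$ either joins a group of other labels or forms a new group inserted in their cycle. Integrating it out therefore replaces each term (\ref{Wk}) for the other labels by
\begin{equation}\label{remove}
(-1)^{p-1}\sum_{j=1}^pD_f(a_j,a_{j+1})\prod_{i\ne j}P(a_i,a_{i+1})\prod_i dA(a_i),\qquad a_{p+1}=a_1 .
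\end{equation}
This gives three sum rules. In the last two, $z$ is not the anchor of $v$, and the integrand depends on $z$ only through a factor $\re f(z)$.
\begin{itemize}
\item[(S0)] If the integrand does not depend on some label, the integral is zero.
\item[(S1)] If $f$ satisfies Lemma \ref{screen}(i) whenever $|a-x_v|\le2n\lambda$, the integral is negligible.
\item[(S2)] If $f$ satisfies Lemma \ref{screen}(ii) whenever $\big||a|-|x_v|\big|\le2n\lambda$, the integral is negligible.
\end{itemize}
Indeed, in each term of (\ref{remove}) the factors $P$ form a chain through all the $a_i$, one of which is $x_v$. By (\ref{K2}) or (\ref{K3}) the term is negligible unless all $a_i$ lie in the stated range, and then Lemma \ref{screen} applies. Real parts may be taken because the $W_k$ and all other factors are real.

\section{The bulk contribution}\label{bulk}

We call a quantity \emph{expandable} if, for every $M$, it equals $\sum_{j<M}c_jh^j+O(h^M)$, where the $c_j$ may depend on $\lambda$ but not on $N$ or $M$, and where the $c_j$ and the implied constant are at most $C_M\lambda^{Cn+C_M}$. Negligible quantities are expandable, with zero coefficients.

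The bulk contribution of a graph is the part of its integral where $|x_0|<Re^{-h\Lambda}$. There $x_0$ lies at distance more than $9\lambda^2$ from the circle $|z|=R$. Starting from the root, we impose successively
\[
|x_{v'}-x_v|\le4n\lambda\qquad\text{for each parent $v$ and child $v'$.}
\]
At each step $x_v$ is already within $4n^2\lambda\le4\lambda^2$ of $x_0$. On the discarded region, $g(z,x_{v'})$ is the real part of a branch of $-\log(z-x_{v'})$ on the disk $|z-x_v|<3n\lambda$. So that region is negligible by (S1).

By (\ref{K2}) we may next restrict every label to lie within $2n\lambda$ of its anchor. All labels are then within $6\lambda^2$ of $x_0$. Graphs with a leg are now negligible, and in the others we may replace $P$ by $P_\infty$. Cyclic products of $P_\infty$ are translation invariant, and so are $g$ and our restrictions. Up to a negligible error, the bulk contribution is therefore
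\begin{equation}\label{bulkEq}
b(\lambda)\,Ne^{-2h\Lambda},\qquad|b(\lambda)|\le\lambda^{Cn}.
\end{equation}
The number $b(\lambda)$ depends neither on $N$ nor on the type of disk. Thus (\ref{bulkEq}) is $R^2$ times an expandable quantity.

\section{The edge contribution}\label{edge}

We use the coordinates
\[
z=Re^{h(y+is)},\qquad y\le y_*,\qquad s\in\mathbb R/2\pi R\mathbb Z .
\]
The edge contribution is the part of a graph integral where $y(x_0)\ge-\Lambda$. We show that it is $R$ times an expandable quantity.

\subsection{Localization}

Put $g_0(z,w)=g(z,w)+\log|z|$, which is $-\log|1-w/z|$ off the diagonal. If $w$ is not the label $x_0$, then (S0) applied to $w$ allows us to replace $g$ by $g_0$. If $w$ is the label $x_0$, write $g=g_0-hy(z)-\log R$. The constant drops out by (S0) applied to $z$. So every line carries $g_0$, except that one line outside the tree may carry $-hy(z)$ instead.

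Starting from the root, we now impose $y(x_{v'})\ge y(x_v)-5n\lambda$ for each parent $v$ and child $v'$. On the discarded region $|x_{v'}|\le|x_v|-4n\lambda$. There $-\log(1-x_{v'}/z)$ is holomorphic and $O(\log N)$ for $|z|>|x_v|-3n\lambda$. So that region is negligible by (S2).

All anchors now have $y\ge-15\lambda^2$. By (\ref{K3}) we may restrict all labels to $y\ge-2\Lambda$. The resulting domain of the $y$ variables depends on $\lambda$ but not on $N$.

\subsection{Removal of the long range}

On this annulus we replace $g_0$, one line at a time, by
\[
\tilde g(z,w)=g_0(z,w)-\re\sum_{q\ge1}\frac{\chi(\Lambda hq)}q\Big(\frac wz\Big)^q .
\]
In the nonzero terms $|w/z|^q\le e^6$ for all $y(z)\ge-2\Lambda$. The subtracted sum is thus holomorphic in $z$ and $O(\log N)$ there, and by (S2) the change is negligible.

For distinct points put $u=y(w)-y(z)$ and $s=s(w)-s(z)$, so that $|u|\le3\Lambda$. With $u_+=\max(u,0)$, we have the Fourier series
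\[
g_0=-hu_++\sum_{q\ne0}\frac{e^{-h|qu|}}{2|q|}e^{ihqs}.
\]
Consequently
\[
\tilde g=h\sum_{q\in\mathbb Z}\hat J(hq,u)e^{ihqs},\qquad\hat J(k,u)=\frac{e^{-|ku|}-\chi(\Lambda k)e^{|k|u}}{2|k|},\qquad\hat J(0,u)=-u_+ .
\]
The purpose of the subtraction is that
\[
\boxed{\;\hat J(k,u)=-\frac{\sinh(ku_+)}k\quad\text{for }|k|\le1/\Lambda,\;}
\]
so that $\hat J$ is smooth at $k=0$. For all $k$ it satisfies $|\partial_k^j\hat J|\le C_j(\Lambda^{-1}+|k|)^{-1-j}$. Its Fourier transform $J(s,u)=\int\hat J(k,u)e^{iks}dk$ does not depend on $N$. Integration by parts and Poisson summation give
\begin{equation}\label{Jbound}
|J(s,u)|\le C_M\frac{1+\log_+(\Lambda/|s|)}{(1+|s|/\Lambda)^M},\qquad\tilde g=\sum_{m\in\mathbb Z}J(s+2\pi Rm,u).
\end{equation}

Both ends of a line may also sit at the same point. The Mellin transform of $\chi$ has a single pole, at $0$, so $\sum_{q\geq1}\chi(xq)/q=-\log x+c_\chi+O(x^M)$ for every $M$. Hence
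\begin{equation}\label{diag}
\tilde g(z,z)=\log\Lambda-c_\chi+hy(z)+O\big((\Lambda h)^M\big).
\end{equation}
The two terms $\log R$ have cancelled.

\subsection{Sums over angular momenta}

For $l=N-1-m$ one has $|\psi_l|^2dA=\Psi(h,hm,y)^2\,dy\,\frac{h\,ds}{2\pi}$, where $\Psi>0$ and
\[
\Psi(h,k,y)^2=\frac{e^{-2ky-\nu(y)}}{\int_{-\infty}^{y_*}e^{-2ky'-\nu(y')}dy'},\qquad\nu(y)=\frac{e^{2hy}-1-2hy}{h^2}.
\]
By (\ref{K1}), the terms with $hm\ge5\Lambda$ are negligible on our annulus. In cyclic products, and with respect to $dy\,ds$, we may therefore replace $P$ by
\begin{equation}\label{edgeK}
\frac h{2\pi}\sum_{m\ge0}\chi\Big(\frac{hm}{5\Lambda}\Big)\Psi(h,hm,y)\Psi(h,hm,y')e^{-ihm(s-s')} .
\end{equation}
Again by (\ref{K1}), we may start the integral in $\Psi$ at $y'=-6\Lambda$.

For $|y|\le6\Lambda$ and $0\le h\le\Lambda^{-3}$, the function $\nu(y)-2y^2$ is smooth in $h$ and bounded by $C$. Completing the square, we see that for $0\le k\le10\Lambda$ the denominator of $\Psi^2$ is at least $ce^{k^2/2}$. Thus $\Psi\le C$, and its derivatives of order at most $M$ in $(h,k)$ are at most $C_M\lambda^{C_M}$.

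We shall use the Euler--Maclaurin formula for smooth $f$ of bounded support in $[0,\infty)$,
\begin{equation}\label{EM}
h\sum_{a\ge1}f(ha)=\int_0^\infty f+\sum_{1\le j<M}\beta_jh^jf^{(j-1)}(0)+O\Big(C_Mh^M\int_0^\infty|f^{(M)}|\Big),
\end{equation}
where the $\beta_j$ are numerical constants. As a first application, the equation for $\Phi$ reads
\begin{equation}\label{Phi}
\Phi''(y)=2e^{2hy}-\varrho(y),\qquad\varrho(y)=h\sum_m\Psi(h,hm,y)^2,
\end{equation}
with negligible initial data at $y=-2\Lambda$. So $\varrho$, $\Phi'$ and $\Phi$ are at most $\lambda^C$, and they have expansions in $h$ with constants $C_M\lambda^{C_M}$. The same holds for (\ref{diag}) and for $-hy$. A product of $O(n)$ such factors is expandable, because in each term at most $M$ of them are expanded beyond order zero.

Now insert (\ref{Wk}) for every vertex and consider one term. It has $p\le2n$ points and $p$ kernel factors in total. Fix the $y$ coordinates of the points; all estimates below are uniform in them. The lines that carry $\tilde g$ and join different points divide the points into $p'$ connected \emph{clusters}.

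Each kernel factor (\ref{edgeK}) carries an integer $m\ge0$. Each point $i$ receives a factor $e^{i\omega_is_i}$, where $\omega_i/h$ is the difference of the integers on its two kernel factors. By rotation invariance, the integral over the $s$ variables of a cluster vanishes unless its $\omega_i$ add up to zero. In that case it equals
\begin{equation}\label{cluster}
2\pi R\,\big(G(\omega)+O(h^M)\big),\qquad G(\omega)=\int\prod_{\rm lines}J\;e^{i\sum\omega_is_i}\,ds,
\end{equation}
where one $s_i$ is set to $0$ and the others run over $\mathbb R$. Indeed, by (\ref{Jbound}), dropping the periodic images and cutting $J$ at $|s|=\sqrt R$ changes a line by at most $C_M\lambda^{C_M}h^M(1+|s|/\Lambda)^{-2}$. After the cut a cluster cannot wind around the circle.

For a cluster with $n'$ lines, $|G|\le\lambda^{Cn'}$. The derivatives of $G$ of order at most $M$, and the constant in (\ref{cluster}), are at most $C_M\lambda^{Cn'+C_M}$. To see this, bound the product of the logarithmic factors in (\ref{Jbound}) by the sum of their $n'$th powers, and integrate along a spanning tree of the cluster that contains the selected line. Derivatives bring down at most $n^M\sum_{\rm tree}(1+|s|)^M$, so in each term only one line needs decay of high order.

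Regard the clusters as nodes and the kernel factors as directed arcs. This graph is connected, because every tree line still carries $\tilde g$. The conditions on the $\omega_i$ say that $\mathbf m\in\mathbb Z_{\geq0}^p$ is a \emph{circulation}: inflow equals outflow at every node. The real solutions of these equations form a space of dimension $p-p'+1$.

There are thus at most $(10\Lambda R+1)^{p-p'+1}$ contributing circulations, each with a prefactor $h^{p-p'}$. So the errors in (\ref{cluster}) contribute at most $C_M\lambda^{Cn+C_M}Rh^M$. Apart from the one-point factors already treated, what remains is
\begin{equation}\label{circ}
h^{p-p'}\sum_{\text{circulations }\mathbf m}F(h,h\mathbf m).
\end{equation}
Here $F$ is smooth and vanishes if some coordinate of $h\mathbf m$ exceeds $10\Lambda$. Its derivatives of order at most $M$ are at most $C_M\lambda^{Cn+C_M}$.

Riemann sums over rational polyhedra are known to have expansions in powers of the mesh; see \cite{GS}. We give a direct argument in order to control the constants. Order the simple directed cycles of the graph, loops included, and identify each with its indicator vector. The support of a nonzero circulation contains such a cycle. Subtract the largest possible multiple of the first one, and repeat. This gives
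\[
\mathbf m=a_1\tau_1+\dots+a_r\tau_r,\qquad a_i\in\{1,2,\dots\},
\]
together with a chain of supports $S_1\supsetneq\dots\supsetneq S_r\supsetneq S_{r+1}=\emptyset$. The chain determines the cycles $\tau_i$. Each $\tau_i$ has an arc outside $S_{i+1}$. Hence the $\tau_i$ are linearly independent, so $r\le p-p'+1$. For the same reason, the procedure recovers any choice of positive integers $a_i$, with the same chain.

The sum in (\ref{circ}) thus splits into at most $(p+1)^p$ free sums over $a_1,\dots,a_r\ge1$, one for each chain. In each of them expand $F$ in its first argument, and apply (\ref{EM}) to the $r$ variables in turn, always stopping at total order $M$. This uses at most $M$ derivatives of $F$, and each variable $ha_i$ ranges over $[0,10\Lambda]$. So each sum is $h^{-r}$ times an expandable quantity. Since $p-p'-r\ge-1$, the expression (\ref{circ}) is $R$ times an expandable quantity. Integration over the $y$ variables and summation over the terms of (\ref{Wk}) preserve this property.

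\section{Excess energy for $\Gamma=2$}\label{two}

\begin{proof}[Proof of Theorem \ref{cum}]
By Gauss's law for the radial neutral charge $\rho-\rho_b$, formula (\ref{mf}) becomes
\begin{equation}\label{mf2}
U_{\rm mf}=\frac R2\int_{-\infty}^{y_*}(\Phi'-V')^2dy+R\int_0^{y_*}V\varrho\,dy,\qquad V=\tfrac12\nu(y)1_{y>0}.
\end{equation}
By (\ref{Phi}) this is $R$ times an expandable quantity. Adding all bulk and edge contributions, we obtain
\begin{equation}\label{withlambda}
\Big|R^{-2}\kappa_n(N)-\sum_{j<M}c_j(\lambda)R^{-j}\Big|\le B(\lambda)R^{-M},\qquad|c_j(\lambda)|\le B(\lambda):=C_M\lambda^{Cn+C_M}.
\end{equation}
This holds for every admissible $\lambda$. The coefficient $c_0(\lambda)$ comes from (\ref{bulkEq}) alone, so it is the same for both disks.

It remains to remove $\lambda$, on which $\kappa_n(N)$ does not depend. Put $\lambda_i=\frac32\log^2(4^i)$. Suppose $\log4^i\ge n$ and $i\ge i_0(M)$. Then both $\lambda_i$ and $\lambda_{i+1}$ are admissible for $R=2^i,\,2\cdot2^i,\dots,M2^i$. Subtract the two versions of (\ref{withlambda}) at these $M$ values and invert a Vandermonde matrix. This gives
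\[
|c_j(\lambda_{i+1})-c_j(\lambda_i)|\le C_MB(\lambda_{i+1})2^{-i(M-j)}\qquad(j<M).
\]
So $c_j(\lambda_i)$ converges to a limit $\kappa_{n,j}$. To sum the differences, use $\lambda_{i+d}\le(1+d)^2\lambda_i$, the bound $\sum_{d\geq0}(1+d)^x2^{-d}\le(Cx)^x$ for $x\geq1$, and $n\le\lambda_i$. After enlarging the constants in $B$ we get
\[
|\kappa_{n,j}-c_j(\lambda_i)|\le B(\lambda_i)2^{-i(M-j)}.
\]
Taking $M=j+1$ and $i=\max(n,i_0)$ gives $|\kappa_{n,j}|\le C_jn^{Cn}$. Taking $i=\lceil\log_2R\rceil$ in (\ref{withlambda}) gives the expansion with an extra factor $(\log N)^{C_M}$ in the error. That factor is removed by using $M+1$ in place of $M$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{perim}]
By (\ref{split}), $U_N(2)=U_{\rm mf}-\frac12\iint g|P|^2dA\,dA$. Let $T_l,T_l'$ be independent variables, each with the law of $|z|^2$ under $|\psi_l|^2dA$. Expanding $g$ in angular modes gives the exact formula of \cite{ST} in the form
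\[
U_N(2)=U_{\rm mf}+\frac14\sum_l\E\log\max(T_l,T_l')-\sum_{l'<l}\frac{\Prob(T_l<T_{l'})}{l-l'} .
\]
We subtract the soft case from the hard case. Put $k=h(N-1-l)$, define $k'$ likewise, and let $x=-2y$. At $h=0$, up to negligible errors, $\Psi^2dy$ is the normal law of $x$ with mean $k$ and variance $1$. In the hard case it is conditioned on $x>0$.

In the middle sum, the terms with $k\ge4\lambda$ differ negligibly between the two disks, by (\ref{K1}). The other $O(\lambda R)$ terms are $\log N+O(h\lambda)$ in both cases. So the difference is $o(R)$.

In the last sum, the difference of the two probabilities is negligible for $k'>5\Lambda$: either $k\ge4\lambda$ and the wall has a negligible effect, or both probabilities are negligible. For $k'\le5\Lambda$ the difference is, up to negligible errors, smooth in $(h,k,k')$ with derivatives of order at most two bounded by $\lambda^C$. It vanishes at $k=k'$, where both probabilities are $\frac12$. The difference of the two sums, divided by $R$, is thus a Riemann sum converging to the double integral in the statement.

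On the hard disk $\Phi'(0)=0$ by neutrality. So (\ref{Phi}) and (\ref{mf2}) show that $U_{\rm mf}/R$ tends to the second term in the statement. On the soft disk it tends to
\[
\frac12\int_0^\infty\Big(\int_x^\infty\cN(-x')dx'\Big)^2dx+\frac14\int_0^\infty x^2\cN(-x)dx=\frac{2-\sqrt2}{12\sqrt\pi}+\frac{\sqrt2}{12\sqrt\pi}=\frac1{6\sqrt\pi}.
\]
The result follows from (\ref{shak}), since $\frac2{3\sqrt\pi}-\frac1{6\sqrt\pi}=\frac1{2\sqrt\pi}$.
\end{proof}

\section{Excess energy for $\Gamma$ close to $2$}\label{near}

Put $\epsilon=\Gamma-2$ and $\lambda=\log^2N$. We have $Z_N(\Gamma)/Z_N(2)=\E e^{-\epsilon H}$. We shall linearize the quadratic part of $H$ by the usual Hubbard--Stratonovich transformation and show that the resulting Gaussian integral does not vanish.

\subsection{Regularization}

Let $\ell=e^{-\lambda^2}$. Let $\eta$ be a fixed smooth radial probability density supported in the unit disk, rescaled to radius $\ell$. Define $H'$ by replacing $g$ in $H$ by $g_\ell=g*\eta*\eta$. Then
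\[
0\le g-g_\ell\le\log_+\frac{2\ell}{|z-w|}\quad(z\neq w),\qquad|H'|\le N^3 .
\]
Hence $H-H'\ge0$ has negligible $L^2$ norm under any law whose one-particle conditional densities are bounded by $C$.

This applies to the law proportional to $e^{-2H-\epsilon H}$ for $|\epsilon|\le1$, by Lemma \ref{poly}. It also applies to $e^{-2H-\epsilon H'}$ for $0\le\epsilon\le1$. To see this, let $S$ be the monic polynomial vanishing at the other particles, and $f=|S|e^{-|z|^2/2}$. The conditional density is proportional to $f^\Gamma e^{\epsilon d}$, where $d=\eta*\eta*\log|S|-\log|S|\ge0$. Since $fe^d\le2f_*$, this function lies between $f^\Gamma$ and $(2f_*)^\Gamma$, and Lemma \ref{poly} applies again.

Now use Jensen's inequality, under the first law if $\epsilon<0$ and under the second if $\epsilon>0$. It shows that $\log\E e^{-\epsilon H}-\log\E e^{-\epsilon H'}$ is negligible for real $|\epsilon|\le1$.

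Next take Meyer's real orthonormal wavelet basis of $L^2(\mathbb R^2)$ \cite{Me}. Its three generators have smooth Fourier transforms with compact support not containing $0$. Apply $\sqrt{2\pi}\,\eta*(-\Delta)^{-1/2}$ to the basis. This gives real functions
\[
f_\alpha=\eta*\theta(\,\cdot/L-k),\qquad L\in2^{\mathbb Z},\quad k\in\mathbb Z^2,
\]
where $\theta$ is one of three Schwartz functions. Since $\xi$ has total mass zero, Parseval's identity gives $\iint g_\ell\,d\xi\,d\xi=\sum_\alpha\xi(f_\alpha)^2$.

We keep only the indices with $\ell^2\le L\le\ell^{-1}$ and $|k|\le\ell^{-3}$. The rest of the sum is negligible for every configuration in $\Omega$:
\begin{itemize}
\item a scale $L>\ell^{-1}$ contributes at most $(CNR/L)^2$, by neutrality;
\item the scales $L<\ell^2$ involve only frequencies above $c\ell^{-2}$, and together contribute at most $CN^2\ell^2$;
\item the translates with $|k|>\ell^{-3}$ are negligible by the decay of $\theta$.
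\end{itemize}
There remain $d\le e^{C\lambda^2}$ functions. With $|b|$ the Euclidean norm on $\C^d$, they satisfy
\begin{equation}\label{frame}
\sum_\alpha|f_\alpha|\le C\lambda^2,\qquad\sum_\alpha|\nabla f_\alpha|\le C\ell^{-2},\qquad\Big\|\nabla\sum_\alpha b_\alpha f_\alpha\Big\|_{L^2}\le C|b| .
\end{equation}
The potential $(g-g_\ell)*\rho$ is negligible. So, as in (\ref{split}), $H'$ differs by a uniformly negligible amount from
\[
H''=\text{const}+\xi(\Phi)+\frac12\sum_{\alpha=1}^d\xi(f_\alpha)^2 .
\]
Replacing $H$ by $H''$ therefore changes negligibly both $\log\E e^{-\epsilon H}$, for real $|\epsilon|\le1$, and the cumulants of order at most $\log N$.

\subsection{The solvable plasma in a complex field}

For a bounded complex function $\phi$ on $\Omega$, put
\[
\cF[\phi]=\E e^{\xi(\phi)}=e^{-\rho(\phi)}\det(Pe^\phi|_\cP).
\]

\begin{lemma}\label{growth}
If $|\phi|\le1/\lambda$, then $\cF[\phi]\ne0$, and for all $b\in\C^d$
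\[
\Big|\cF\Big[\phi+\sum_\alpha b_\alpha f_\alpha\Big]\Big|\le|\cF[\phi]|\,\exp\Big(\lambda^C\sum_\alpha\big(|b_\alpha|+|b_\alpha|^2\big)\Big).
\]
\end{lemma}

\begin{proof}
\emph{The perturbed kernel.} Let $\omega=e^\phi-1$. The operator $Pe^\phi|_\cP$ is invertible, so $\cF[\phi]\ne0$. Its inverse has the kernel $P_\phi=\sum_{p\ge0}(-1)^pP(\omega P)^p$, and $P_\phi e^\phi$ is a projection onto $\cP$. By (\ref{K3}), each integration against $\omega P$ costs a factor at most $C\log N/\lambda\le\frac14$. In the $p$th term of $P_\phi(a,b)$, one of the $p+1$ steps has length at least $|a-b|/(p+1)$. Bounding that step pointwise and integrating the others gives the first of the bounds
\begin{equation}\label{Pphi}
|P_\phi(a,b)|\le\frac C{1+|a-b|},\qquad\int|P_\phi(a,b)|\,dA(b)\le C\log N,
\end{equation}
and the second follows by integrating all steps. Moreover,
\begin{equation}\label{Pphi2}
P_\phi(a,b)\text{ and }P_\phi(b,a)\text{ are negligible if }|a|\le R-2\lambda^3\text{ and }|a-b|\ge2\lambda^3 .
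\end{equation}
Indeed, the terms with $p\ge\lambda^2$ have a negligible sum. In the others, the first step longer than $\lambda$ starts within $\lambda^3$ of $a$, and (\ref{K2}) applies to it.

Let $|b|=1$, $f=\sum b_\alpha f_\alpha$ and $G(t)=\cF[\phi+tf]/\cF[\phi]$. This function is entire, with $G(0)=1$ and $|G(t)|\le C^Ne^{CN\lambda^2|t|}$. Let $t_1,t_2,\dots$ be its zeros in order of increasing modulus. Hadamard's factorization and the inequality $|(1-x)e^x|\le e^{|x|^2/2}$ give
\[
|G(t)|\le\exp\Big(|tG'(0)|+\frac{|t|^2}2\sum_k|t_k|^{-2}\Big).
\]
Here $G'(0)=\sum b_\alpha m(f_\alpha)$, with $m(f)=\tr(P_\phi e^\phi f)-\tr(Pf)$. It suffices to prove that $|m(f_\alpha)|\le\lambda^C$ and $\sum|t_k|^{-2}\le\lambda^C$.

\emph{The linear term.} Each $f_\alpha$ is an average of functions $\vartheta(z)=\theta((z-z_0)/L)$, so we bound $m(\vartheta)$. If $L\le1$, then $|m(\vartheta)|\le C\int|\vartheta|\,dA\le C$. Let $L\ge1$. Differentiating along $\phi'=s\phi$, $0\le s\le1$, gives
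\[
m(\vartheta)=\int_0^1ds\iint\phi(x)\big(\vartheta(x)-\vartheta(z)\big)P_{\phi'}(x,z)P_{\phi'}(z,x)e^{\phi'(x)+\phi'(z)}dA(z)\,dA(x).
\]

Suppose first that $|x|\le R-4\lambda^3$. The coefficient of $\psi_{N-1}$ in $P_{\phi'}(\cdot,x)$ is $\int\overline{\psi_{N-1}}\,P_{\phi'}(\cdot,x)\,dA$, which is negligible by (\ref{K1}) and (\ref{Pphi2}). Without that term, $(z-x)P_{\phi'}(z,x)$ belongs to $\cP$ and vanishes at $z=x$. By the reproducing property, the dipole moment
\[
\int(z-x)P_{\phi'}(x,z)P_{\phi'}(z,x)e^{\phi'(z)}dA(z)
\]
is negligible. The same holds with $\bar z-\bar x$, because $P_\phi(a,b)=\overline{P_{\bar\phi}(b,a)}$. Only the second-order Taylor remainder of $\vartheta$ is left. By (\ref{Pphi2}) it contributes, up to a negligible error, at most
\[
\lambda^C\int\sup_{|z-x|\le2\lambda^3}|\nabla^2\vartheta(z)|\,dA(x)\le\lambda^{C}.
\]

If $|x|>R-4\lambda^3$, then by (\ref{Pphi2}) we may restrict both variables to the annulus $\Omega'=\Omega\cap\{|z|>R-6\lambda^3\}$. Up to bounded distortion it is a flat cylinder of width at most $7\lambda^3$. On that cylinder $\int|\vartheta(x+v)-\vartheta(x)|\,dx\le C|v|\int_{\Omega'}|\nabla\vartheta|$. By (\ref{Pphi}) the contribution is at most
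\[
C\iint_{\Omega'\times\Omega'}\frac{|\vartheta(x)-\vartheta(z)|}{1+|x-z|^2}\,dA\,dA\le C\lambda^3\log N\int_{\Omega'}|\nabla\vartheta|\,dA\le\lambda^C .
\]
The last step holds because the integral of $|\nabla\vartheta|$ along any circle is at most $C$.

\emph{The zeros.} By Jensen's formula $k\le CN(1+\lambda^2|t_k|)$, so $\sum_{k>N^3}|t_k|^{-2}\le1$. To bound the first $N^3$ terms we identify the $1/t_k$ with eigenvalues of an operator.

Multiply $f$ by $\chi(|z|/2R)$. This does not change it on $\Omega$, and gives it support in $B=\{|z|\le4R\}$. Put $\cA=\bar\partial f$. By (\ref{frame}), $\|\cA\|_2\le C\lambda^2$ and $\|\cA\|_\infty\le e^{C\lambda^2}$. Define
\[
\cC v(z)=\int_B\frac{v(w)}{z-w}\,dA(w),\qquad\Pi v=e^{|z|^2/2}P_\phi\big(e^{\phi-|z|^2/2}v\big).
\]
Then $\bar\partial\cC v=v$, and $\Pi$ is a projection onto the polynomials of degree less than $N$. On $L^2(B)$ consider the compact operators $T_0=\cA\cC$ and $T=\cA(1-\Pi)\cC$.

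The operator $T_0$ has no nonzero eigenvalue: if $v=t\cA\cC v$, then $e^{-tf}\cC v$ is entire and tends to $0$ at infinity, so $v=0$. For a polynomial $S$, the function $(e^{tf}-1)S$ has compact support, so it equals $\cC(t\cA e^{tf}S)$. It follows that $(1-tT_0)(\cA e^{tf}S)=\cA S$, and hence $t\cC(1-tT_0)^{-1}\cA S=(e^{tf}-1)S$. Therefore
\[
\det\big[(1-tT)(1-tT_0)^{-1}\big]=\det\big[1+t\cA\Pi\cC(1-tT_0)^{-1}\big]=\det\big(\Pi e^{tf}|_{\deg<N}\big)=e^{t\rho(f)}G(t).
\]
By the Weinstein--Aronszajn formula \cite[IV.6]{Ka}, the order of this determinant at $t\neq0$ is the algebraic multiplicity of $1/t$ as an eigenvalue of $T$, minus its multiplicity for $T_0$. So the $1/t_k$ are the nonzero eigenvalues of $T$, with multiplicity.

We now use the norms $\|\varpi v\|_{L^2(B)}$ and $\|\varpi v\|_{L^\infty(B)}$, where $\varpi=e^{V-|z|^2/2}$. By (\ref{Pphi}) and Lemma \ref{poly}, $\Pi$ has norm at most $C\log N$ on $L^\infty$ and at most $N^C$ on $L^2$. Let $E_N(x)=\sum_{l\le N}x^l/l!$, and put
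\[
S_w(z)=E_N(z\bar w)/E_N(|w|^2)\quad\text{if }|w|\le R,\qquad S_w(z)=(z/w)^N\quad\text{if }|w|>R .
\]
Then $S_w(w)=1$ and $\varpi(z)|S_w(z)|\le2\varpi(w)$. For $|z|\le R$ this is a direct check, using $E_N(x)\ge e^x/2$ for $0\le x\le N$. Lemma \ref{poly} extends it to all $z$.

Since $(S_w(z)-1)/(z-w)$ is a polynomial in $z$ of degree less than $N$, we may replace the kernel of $\cC$ in $T$ by $S_w(z)/(z-w)$. With the weights included, this kernel is at most $2/|z-w|$. Split it at $|z-w|=e^{-\lambda^3}$, and write $T=T_1+T_2$ for the far and near parts.

The far kernel maps $L^2$ to $L^\infty$ with norm at most $C\lambda^{3/2}$. A bounded map from $L^2$ to $L^\infty$ followed by multiplication by $\cA$ has Hilbert--Schmidt norm at most $\|\cA\|_2$ times the norm of the map. So $\|T_1\|_{HS}\le\lambda^C$. The near kernel has norm at most $Ce^{-\lambda^3}$ on $L^2$, so $\|T_2\|$ is negligible. Weyl's inequality between eigenvalues and singular values now gives
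\[
\Big(\sum_{k\le N^3}|t_k|^{-2}\Big)^{1/2}\le\|T_1\|_{HS}+N^{3/2}\|T_2\|\le\lambda^C .\qedhere
\]
\end{proof}

\subsection{Integration of the Gaussian variables}

The next lemma is in the spirit of Barvinok's criteria for the nonvanishing of Gaussian integrals \cite{Ba}. The use of the Schwarz lemma to avoid a loss at each step is akin to Rugh's contraction of complex cones \cite{Ru}.

\begin{lemma}\label{gauss}
For $b\in\C^d$ let $\mathsf w(b)=\sum_{\alpha:\,b_\alpha\ne0}(1+|b_\alpha|^2)$. Let $F$ be entire on $\C^d$. Suppose that for all $\sigma$ in the unit polydisk and all $b\in\C^d$,
\[
F(\sigma)\ne0\qquad\text{and}\qquad|F(\sigma+b)|\le e^{\mathsf w(b)}|F(\sigma)| .
\]
Let $\mathsf g$ be a standard real Gaussian vector. Then $\mathrm EF(s\mathsf g)\ne0$ for all complex $s$ with $|s|^2\le c/\log(2d)$.
\end{lemma}

\begin{proof}
Let $F_k$ be the function of $d-k$ variables obtained by averaging over the first $k$. We show by induction that $F_k$ satisfies the hypotheses, with an extra factor $M_k=(1+1/d)^k\le e$ in the inequality.

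Fix $\sigma$ and $b$ in the last $d-k-1$ variables, and put
\[
u(x)=\frac{F_k(x,\sigma)}{F_k(0,\sigma)},\qquad v(x)=\frac{F_k(x,\sigma+b)}{M_ke^{\mathsf w(b)}F_k(0,\sigma)} .
\]
Both functions are at most $e^{2+|x|^2}$ in modulus. Below, $x$ is $s$ times a standard Gaussian variable. Since $u(0)=1$, we have $|\mathrm Eu-1|\le C|s|\le\frac12$. So $F_{k+1}(\sigma)\ne0$.

On the unit disk $r=v/u$ is holomorphic with $|r|\le1$. The Schwarz--Pick lemma gives $|r(x)-r(0)|\le4|x|(1-|r(0)|)$ for $|x|\le\frac12$. Use this bound when $|x|\le\frac12$, and the growth bound otherwise, in $\mathrm E(v-r(0)u)$. We obtain
\[
\Big|\frac{\mathrm Ev}{\mathrm Eu}\Big|\le|r(0)|+C|s|\big(1-|r(0)|\big)+Ce^{-1/(20|s|^2)}\le1+\frac1d,
\]
if $c$ is small. This completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

For complex $\epsilon$ put
\[
F(\sigma)=\cF\Big[-\epsilon\Phi+\lambda^{-C_1}\sum_\alpha\sigma_\alpha f_\alpha\Big].
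\]
If $C_1$ is large and $|\epsilon|\le\lambda^{-4}$, then (\ref{frame}) and Lemma \ref{growth} show that $F$ satisfies the hypotheses of Lemma \ref{gauss}. Up to a nonzero factor, $\E e^{-\epsilon H''}$ equals $\mathrm EF(s\mathsf g)$ with $s^2=-\epsilon\lambda^{2C_1}$. Since $\log d\le C\lambda^2$, there is an absolute constant $C_2$ such that
\[
\boxed{\;\E e^{-\epsilon H''}\ne0\quad\text{for complex }|\epsilon|\le\epsilon_1:=\lambda^{-C_2}.\;}
\]

On this disk $\log\E e^{-\epsilon H''}$ is holomorphic, vanishes at $0$, and has real part at most $CN^3$. By the Borel--Carath\'eodory inequality its $n$th Taylor coefficient is at most $CN^3\epsilon_1^{-n}$, for every $n$. For $|\epsilon|\le\epsilon_1/\lambda$, the terms of order above $\log N$ thus add up to $O(N^{-M})$ for every $M$. Returning from $H''$ to $H$, we get for real $|\epsilon|\le\epsilon_1/\lambda$
\[
\log\frac{Z_N(\Gamma)}{Z_N(2)}=\sum_{1\le n\le\log N}\frac{(-\epsilon)^n}{n!}\kappa_n(N)+O(N^{-M}).
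\]
The left side is convex in $\epsilon$, and the polynomial on the right has second derivative $O(N^4)$. Compare difference quotients with step $N^{-M/2}$, and recall that $M$ is arbitrary. For $|\epsilon|\le\epsilon_1/2\lambda$ this gives
\begin{equation}\label{taylor}
U_N(\Gamma)=\sum_{1\le n\le\log N}\frac{(-\epsilon)^{n-1}}{(n-1)!}\kappa_n(N)+O(N^{-M}).
\end{equation}

From now on $C\geq1$ is the constant of Theorem \ref{cum}. Define
\[
K_j(2+\epsilon)=\sum_{n\ge1}\chi(n^{2C}\epsilon)\frac{(-\epsilon)^{n-1}}{(n-1)!}\kappa_{n,j}.
\]
The $m$th derivative of the $n$th term is at most $C_{j,m}n^{Cn+m}(2n^{-2C})^{n-1-m}$. This is summable, so $K_j$ is smooth. The function $K_0$ is the same for both disks.

Choose $A>\max(2C,\,2C_2+2)$ and let $|\epsilon|\le(\log N)^{-A}$. The cutoffs equal $1$ for $n\le\log N$. Each later term is at most $C_j2^{n/2}|\epsilon|^{n/2-1}$, so the later terms add up to $O(N^{-M})$. Now insert Theorem \ref{cum}, with $M+1$ in place of $M$, in (\ref{taylor}). Its errors add up to
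\[
C_{M+1}N^{1/2-M/2}\sum_{n\geq1}|\epsilon|^{n-1}(\log N)^{Cn}=O(N^{1-M/2}).
\]
The extra term $K_M(\Gamma)N^{1-M/2}$ is of the same order. This proves (\ref{mainEq}).\qed

\section{Pair correlation function and excess energy for even values of $\Gamma$}\label{even}

\begin{proof}[Proof of Theorem \ref{exact}]
We use the monomial method of \cite{TF,ST}, but sum over all exponent vectors before passing to partitions. Repeated parts, which are the obstacle in \cite{ST} for even $\Gamma/2$, then need no separate treatment.

Write $\prod_{i<j}|z_i-z_j|^\Gamma=\sum_{\alpha,\beta}c_\alpha c_\beta\bar z^\alpha z^\beta$. Its integral against the one-body weights is $\sum_\alpha c_\alpha^2\prod_kI_{\alpha_k}$. Now integrate over all particles except $z_i=z$ and $z_j=w$. This forces $\beta_k=\alpha_k$ for $k\ne i,j$. By homogeneity, $\beta=\alpha-qe_i+qe_j$ for some integer $q$. Apart from the weights of $z$ and $w$, the result is
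\[
\sum_\alpha\sum_qc_\alpha c_{\alpha-qe_i+qe_j}|z|^{2\alpha_i}|w|^{2\alpha_j}\Big(\frac wz\Big)^q\prod_{k\ne i,j}I_{\alpha_k}.
\]
The product $c_\alpha c_\beta$ is unchanged when $\alpha$ and $\beta$ are permuted together, whatever the parity of $\Gamma/2$. After summing over $i\ne j$, the $N!/\prod_lm_l!$ rearrangements of a partition $\mu$ therefore contribute equally. This gives (\ref{rho2}).

The particle-particle energy is the integral of $g\rho^{(2)}$ over $|z|<|w|$. There
\[
g=-\log|w|+\re\sum_{q\ge1}\frac1q\Big(\frac zw\Big)^q,
\]
and $\rho^{(2)}$ is real. In the angular integral, $-\log|w|$ selects the term $q=0$ of (\ref{rho2}) and gives $-\frac12\sum_{i<j}\E\log\max(T_i,T_j)$. The power $(z/w)^q$ selects the term $q$ and cancels its factor $(w/z)^q$. This leaves $r_\mu^{ij}(q)\Prob(T_i<T_j)$. Finally, the quadratic energy is $\langle\frac12\sum_i\E T_i\rangle_N$, by the same orthogonality. Adding these gives (\ref{Ueven}).
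\end{proof}

\section{Concluding remarks}

For $|\Gamma-2|\le(\log N)^{-A}$, the excess energy of the hard and soft disks has a complete expansion in powers of $N^{-1/2}$. It begins with the bulk, perimeter and constant terms of (\ref{ansatz}), and no logarithm appears at any order. The same holds for every derivative of the energy at $\Gamma=2$. For finite $N$, the partition averages of \cite{ST} now cover all even couplings, although the number of terms still grows rapidly with $N$.

We have not proved the expansion for $N\to\infty$ at a fixed $\Gamma\ne2$, nor the convergence of the Taylor series of the $K_j$. Theorem \ref{main} determines those Taylor series uniquely, but not the values of the $K_j$ away from $\Gamma=2$. The logarithms in the width of the window come from the number of length scales in (\ref{frame}), from the estimates of Lemma \ref{growth}, and from the large values of the Gaussian variables in Lemma \ref{gauss}.

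\end{document}
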